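# The exact risk of multi-sample centered log-ratio estimation at bounded sequencing depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sequencing is shallow, almost every entry of a microbiome count matrix is zero, and the centered log-ratio (clr) matrix can be estimated only by pooling samples. Existing guarantees require the number of reads per sample to diverge. We determine exactly what pooling achieves when it stays bounded. For a multinomial model with Gaussian log-ratio factors and general distributions of depths and mean abundances, we compute the limiting Bayes risk for the clr matrix and for its singular subspaces. The formulas hold at every rank and signal strength. A factor with canonical correlation $\rho$ can be estimated better than by chance if and only if the product of $\rho^4$, the number of ordered within-sample pairs of reads, and Simpson's index exceeds one in the limit. A polynomial-time estimator comes arbitrarily close to the Bayes risk, so there is no statistical–computational gap. We also show that Gaussian factors are least favourable for estimating canonical components.

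## 1. Introduction

A sequencing study of $n$ samples and $p$ taxa yields a table of read counts. The underlying compositions are usually analysed through their clr matrix and its principal components [3]. Zero counts obstruct this analysis, and a natural remedy is to pool samples. Cao, Zhang and Li [5] did so under a low-rank assumption on the compositions. Li, Li and Cao [13] placed the assumption on the clr matrix itself. They penalized the multinomial likelihood by the nuclear norm and gave upper bounds for the matrix and its singular subspaces.

Three questions remain: how much can pooling gain, how many reads are needed for any gain, and can an efficient method realize it? The bounds of [13] require $(n+p)\log(n+p)$ reads, and they deteriorate with the ratio of the largest to the smallest proportion. In several simulations of [13] the gain in subspace estimation disappears, and upper bounds cannot tell whether the method or the data is responsible. Recent theory for generalized factor models [10] still needs polylogarithmically many observations per row. Exact risks for low-rank matrices have been obtained in the dense limit, where each row has many weak observations [12, 15].

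We answer the three questions for a logistic-normal factor model in which $n$ and $p$ are proportional and the depth distribution is fixed. The proportion of zero counts then tends to one, and the dynamic range of the compositions is unbounded. We obtain the exact limiting risk, a sharp threshold for each factor, and a polynomial-time estimator that approaches the limit.

The closest results concern sparse networks. In the symmetric two-community block model, the Kesten–Stigum bound [11] is the recovery threshold [4, 17], and the optimal accuracy is given by a tree problem [18, 21]. With more communities that bound need not be the information threshold [2]. Abbe, Li and Sly [1] estimate the components of a bounded graphon that lie above it. The Bethe Hessian [19] gives weak and robust recovery in block models [6, 9, 16]. These results do not give the optimal risk for continuous latent factors.

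We borrow several ideas from that literature: comparison with a tree [17], local refinement of a weak estimate [18], sample splitting [1], conductance-weighted linear estimators [7], and filtering the Bethe Hessian by a matrix of walks [16]. Our main new tool is integration by parts in the posterior distribution. Applied once, it shows that the posterior is locally Gaussian, which gives the lower bounds. Applied twice, to an auxiliary factor too weak to be recovered, it gives the spectral estimate that the algorithm needs. This replaces the trace method of [4], on which [9, 16] rely, and it allows unbounded kernels.

## 2. A Logistic-Normal Multinomial Model for Shallow Count Data

Given compositions $X_i^*$ and depths $N_i$, the rows $W_i\sim\mathrm{Mult}(N_i,X_i^*)$ are independent. The target is
$$Z^*_{ij}=\log X^*_{ij}-p^{-1}\sum_k\log X^*_{ik}.$$
Fix $d_1,\dots,d_r>0$, and define $\rho_a\in(0,1)$ by $d_a=\rho_a/(1-\rho_a^2)$. The *Gaussian model* is
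$$X^*_{ij}\ \propto\ \theta_j\exp\Big\{\sum_{a=1}^r d_a\Big(u_{ia}v_{ja}-\frac{\rho_a}2v_{ja}^2\Big)\Big\},\qquad u_i,v_j\sim \mathcal N(0,I_r).\tag{1}$$
Thus $Z^*$ has rank at most $r+1$. The quadratic term is a mean correction. It makes the mean abundance of taxon $j$ asymptotically $\theta_j/p$, whatever its loading, so column totals do not reveal the loadings.

**Assumption 1.** The sequences $(u_i),(v_j),(N_i),(\theta_j)$ are independent. Each is i.i.d. with a law that does not depend on $p$, and $n/p\to\alpha\in(0,\infty)$. Moreover $EN^3<\infty$, $P(N\ge2)>0$, $\theta>0$, $E\theta=1$, $E\theta^3<\infty$ and $E\log^2\theta<\infty$.

This covers fixed and Poisson depths, and log-normal abundances. It is in force throughout. Put
$$\nu=\alpha EN,\qquad \tau=E\theta^2,\qquad \kappa=\alpha\,E\{N(N-1)\}\,\tau .$$
With $\pi_j=\theta_j/\sum_k\theta_k$, the number $\kappa$ is the limit of $\sum_iN_i(N_i-1)\cdot\sum_j\pi_j^2$.

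**General kernels.** Let the *labels* $u_i,v_j$ take values in any standard probability spaces. Call $K(u,v)>0$ *admissible* if it integrates to one in each variable and $EK^2<\infty$. The corresponding model is
$$X^*_{ij}=\frac{\theta_jK(u_i,v_j)}{pS_i},\qquad S_i=\frac1p\sum_k\theta_kK(u_i,v_k).\tag{2}$$
Write the singular value expansion as $K=\sum_{a\ge0}\lambda_a\phi_a(u)\psi_a(v)$. Here $\lambda_0=1$, $\phi_0=\psi_0=1$, $0<\lambda_a<1$ for $a\geq1$, and $\sum\lambda_a^2<\infty$. The $\lambda_a$ are the canonical correlations between the sample and the taxon of a random read.

Model (1) is the case $K=\prod_aG_{\rho_a}(u_a,v_a)$, where
$$G_t(x,y)=(1-t^2)^{-1/2}\exp\Big\{\frac{2txy-t^2x^2-t^2y^2}{2(1-t^2)}\Big\}.$$
This link between log-bilinear tables and the bivariate normal law is classical [8]. By Mehler's formula, the singular functions are products of Hermite polynomials and the singular values are $\prod_a\rho_a^{k_a}$. We list the coordinate functions first, so that $\lambda_a=\rho_a$ for $1\le a\le r$.

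**The limiting tree.** The *read graph* joins sample $i$ to taxon $j$ by $W_{ij}$ edges. Its local limit is a branching tree $\mathcal T$ whose generations alternate between samples and taxa. Let $N^\star$ and $\theta^\star$ have the size-biased laws of $N$ and $\theta$.

- A root sample has $N$ children. Every other sample has $N^\star-1$ children.
- A root taxon has abundance $\theta$ and $\mathrm{Pois}(\nu\theta)$ children. Every other taxon has abundance $\theta^\star$ and $\mathrm{Pois}(\nu\theta^\star)$ children.
- Given the tree and the abundances, the labels form a Markov chain with transition density $K$, started from the label law at the root.

The non-root offspring means are $\kappa_1=E\{N(N-1)\}/EN$ and $\kappa_2=\nu\tau$, and $\kappa_1\kappa_2=\kappa$.

The *Gaussian chain* with parameter $\rho$ on a tree is the centered Gaussian vector with covariances $\rho^{\mathrm{dist}(o,k)}$. To find the variance of its root that is explained by a given generation, put $h=\infty$ on that generation and compute upwards by
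$$h_o=\sum_{k\text{ child of }o}g(h_k),\qquad g(h)=\frac{\rho^2h}{1+(1-\rho^2)h}.\tag{3}$$
Here $h_o$ is the precision of the information about $o$ that comes from below, so the explained variance at the root is $h_o/(1+h_o)$. It decreases as the generation recedes. Denote its limit on $\mathcal T$ by $q^U(\rho)$ for a root sample and by $q^V(\rho)$ for a root taxon. Let $Q^U(\rho)$ and $Q^V(\rho)$ be their expectations.

## 3. Estimation of the Centered Log-Ratio Matrix and the Computational Algorithm

### 3.1 Local weights

Let $A$ and $D$ be the adjacency and degree matrices of the read graph. The Bethe Hessian, suitably normalized, is
$$H_t=I+\frac{t^2D-tA}{1-t^2}.$$
On a tree it is the precision matrix of the Gaussian chain with parameter $t$.

Let $B_\ell(o)$ be the ball of radius $2\ell$ around a taxon $o$, or of radius $2\ell+1$ around a sample $o$. Its boundary $\partial_\ell o$, the set of vertices at exactly that distance, consists of taxa.

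If the ball is a tree, regress the root of the Gaussian chain with parameter $\lambda$ on the boundary. Call the coefficients $c_{ok}(\lambda)$ and the explained variance $q_o(\lambda)$. If it is not a tree, set these to zero. The coefficients are nonnegative, because the precision matrix is positive definite with nonpositive off-diagonal entries.

### 3.2 The algorithm

Reserve $\lfloor\epsilon n\rfloor$ samples and build the read graph from the others. That graph follows the same model with $\alpha'=(1-\epsilon)\alpha$ and $\kappa'=(1-\epsilon)\kappa$.

Let $\lambda<1$ be a singular value of multiplicity $r_\lambda$ with $\kappa'\lambda^4>1$. To *clip* an array at level $b$ is to project each entry on $[-b,b]$.

**Step 1 (seeds).** Put $t_0=1/(\lambda\sqrt{\kappa'})$ and take $t$ slightly larger than $t_0$. Solve, to additive accuracy one, the semidefinite program
$$\min\big\{\operatorname{tr}\Lambda:\ \Lambda\succeq0\text{ diagonal},\ \ R=R^T,\ \ \|R\|_F\le C_0,\ \ H_t+\Lambda+R\succeq0\big\}.\tag{4}$$
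Set $L_{ok}=t_0^{\mathrm{dist}(o,k)}$ if $k\in\partial_so$ and all vertices of $B_s(o)$ have degree at most $\Delta$. Set $L_{ok}=0$ otherwise. Take the $J$ leading eigenvectors of $L^TRL$, scale them to length $\sqrt p$, and clip them. Call the results $y_1,\dots,y_J$.

**Step 2 (filtering).** Define
$$f(x)=\frac{x}{\lambda^2}\prod_{\mu>\lambda}\frac{x-\mu^2}{\lambda^2-\mu^2}=\sum_{b\ge1}f_bx^b,$$
where $\mu$ runs over the distinct singular values above $\lambda$, including $1$. Split the reserved samples into $\deg f$ equal batches. From each sample with $N_i\ge2$, draw an ordered pair of reads without replacement.

Let $C_b$ be the $p\times p$ table of pair counts in batch $b$, divided by $\tau\eta$, where $\eta=\epsilon\alpha P(N\ge2)/\deg f$. Put
$$\hat y_l=\sum_bf_b\,C_1\cdots C_b\,y_l.$$

**Step 3 (local averaging).** Form $Y_{ol}=\sum_kc_{ok}(\lambda)\hat y_{lk}$ and clip it. Let $\hat M$ be the matrix of its $r_\lambda$ leading left singular vectors, multiplied by $\{\sum_oq_o(\lambda)\}^{1/2}$.

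**Step 4 (Gaussian model).** Apply Steps 1–3 to the distinct $\rho_a$ with $\kappa'\rho_a^4>1$, in decreasing order. The columns of $\hat M$ give estimates $\hat m_{oa}$ of the factors. Put $q_{oa}=q_o(\rho_a)$. For the remaining factors put $\hat m_{oa}=q_{oa}=0$.

A correction is needed if $\lambda=\rho_a$ is also the singular value of nonlinear Hermite products $e_1,\dots,e_{r'}$. These involve only stronger factors $b$, which have already been estimated. Let $\hat E_{ol}$ be the clipped mean of $e_l$ under $\bigotimes_b\mathcal N(\hat m_{ob},1-q_{ob})$. Replace $\hat M$ by $\hat MO_0$, where $O_0$ has $r_\lambda-r'$ orthonormal columns, all orthogonal to the columns of $\hat M^T\hat E$.

Finally, let $D_j$ be the degree of taxon $j$, and put $\zeta(k)=E\{\log\theta\mid \mathrm{Pois}(\alpha'EN\,\theta)=k\}-E\log\theta$. For the non-reserved samples set
$$\tilde Z_{ij}=\zeta(D_j)+\sum_{a=1}^rd_a\Big\{\hat m_{ia}\hat m_{ja}-\frac{\rho_a}2\big(\hat m_{ja}^2-q_{ja}\big)\Big\}.\tag{5}$$
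Set the reserved rows to zero. Clip this matrix and center its rows to obtain $\hat Z$.

### 3.3 Tuning constants

The algorithm uses $\alpha$, $K$ and the laws in Assumption 1. Given a tolerance $\delta$, the proofs choose $\epsilon$ first, then the constants of Step 1 and the final clipping level, and then $\ell$. The clipping levels for $Y$ and $\hat E$ increase sufficiently slowly with $\ell$. None of these constants depends on $p$, so the running time is polynomial.

## 4. Theoretical Properties

Infima below are over all estimators, with no computational restriction.

### 4.1 The exact risk for the clr matrix

Let $D_0\mid\theta\sim\mathrm{Pois}(\nu\theta)$, and define
$$\mathcal R=E\operatorname{Var}(\log\theta\mid D_0)+\sum_{a=1}^rd_a^2\Big[1-Q^U(\rho_a)Q^V(\rho_a)+\frac{\rho_a^2}2\big\{1-E\,q^V(\rho_a)^2\big\}\Big].$$

**Theorem 1.** *In the Gaussian model, for all $r$ and all $d_1,\dots,d_r$,*
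$$\lim_{p\to\infty}\ \inf_{\check Z}\ \frac1{np}E\|\check Z-Z^*\|_F^2=\mathcal R .$$
*For every $\delta>0$, the polynomial-time estimator $\hat Z$ can be tuned so that*
$$\limsup_{p\to\infty}\frac1{np}E\|\hat Z-Z^*\|_F^2\le\mathcal R+\delta.$$

The factors enter $\mathcal R$ separately, although the softmax couples them in the likelihood. For comparison, the estimator that replaces zero counts by $0.5$ has expected squared norm $O(n)$. Its limiting risk is therefore that of the zero matrix.

**Corollary 2.** *The numbers $Q^U(\rho)$ and $Q^V(\rho)$ are both positive if $\kappa\rho^4>1$, and both zero otherwise. Hence factor $a$ can be estimated better than by its prior mean if and only if*
$$\rho_a^4\cdot\lim_{p\to\infty}\sum_iN_i(N_i-1)\sum_j\pi_j^2>1 .$$
*If no factor satisfies this inequality, the counts carry asymptotically no more information about $Z^*$, under this loss, than their column totals.*

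For example, take $n=p$, equal mean abundances, a common depth and $d_1=1$. Then $\rho_1^{-4}\approx6.85$. Four reads per sample give nontrivial recovery of the factor, and three do not.

### 4.2 Estimation of the singular subspaces

Let $\mathcal U$ and $\mathcal V$ be the $r$-dimensional left and right singular subspaces of the column-centered matrix $Z^*$. They are the targets of log-ratio principal component analysis.

**Theorem 3.** *In the Gaussian model,*
$$\lim_{p\to\infty}\inf_{\check{\mathcal V}}E\|\sin\Theta(\check{\mathcal V},\mathcal V)\|_F^2=\sum_{a=1}^r\{1-Q^V(\rho_a)\}.$$
*The same holds for $\mathcal U$, with $Q^U$ in place of $Q^V$. Both limits are attained within any $\delta>0$ in polynomial time.*

### 4.3 Non-Gaussian factors

For an admissible kernel, the canonical component with singular value $\lambda$ is
$$\Pi_{ij}=\sum_{a:\lambda_a=\lambda}\phi_a(u_i)\psi_a(v_j).$$

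**Theorem 4.** *Let $K$ be admissible, and let $\lambda\in(0,1)$ be a singular value of multiplicity $r_\lambda$. For every $\delta>0$ there is a polynomial-time estimator with*
$$\limsup_{p\to\infty}\frac1{np}E\|\hat\Pi-\Pi\|_F^2\le r_\lambda\{1-Q^U(\lambda)Q^V(\lambda)\}+\delta .$$
*For $K=G_\lambda^{\otimes r_\lambda}$, the limiting Bayes risk equals $r_\lambda\{1-Q^U(\lambda)Q^V(\lambda)\}$. Gaussian factors are therefore least favourable.*

## 5. Discussion

The recursion (3) measures the full benefit of pooling in model (1). Whether there is any benefit for a factor depends on the design and the abundances only through $\kappa$. Keeping each read with probability $x$ multiplies $\kappa$ by $x^2$, whereas keeping each sample with probability $x$ multiplies it by $x$. At the threshold, discarding reads is thus more costly than discarding samples.

The results have limitations. They are asymptotic, and we report no numerical experiments. The estimator uses the model parameters, and we have not proved adaptation to them. Exact optimality relies on Gaussian factors and on mean abundances that are independent of the loadings. For other kernels, Theorem 4 concerns canonical components, which need not be linear in the log-ratios.

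## Appendix

### A.1 Proofs of the theorems

For a vertex $o$, let $x_{oa}$ be $\phi_a(u_o)$ or $\psi_a(v_o)$ according to its type. Put
$$m_{oa}=\sum_kc_{ok}(\lambda_a)x_{ka}.$$
A superscript $(\ell)$ shows the dependence on $\ell$ when needed. The following four lemmas are proved in Section A.2.

**Lemma 5.** *Fix $\ell$ and two distinct vertices. Their balls, with the attached variables, converge jointly in total variation to the balls at the roots of two independent trees. Consequently, the average over samples or over taxa of a bounded function of the ball converges in probability to its tree expectation.*

**Lemma 6.** *Let $o$ be the root of $\mathcal T$, of either type. Let $\lambda\in(0,1)$ and write $c_k=c_{ok}(\lambda)$.*

*(a) If $\lambda_a=\lambda_b=\lambda$, then $m_{oa}$ converges in $L^2$ as $\ell\to\infty$, and*
$$E(m_{oa}m_{ob}\mid\mathcal T)=E(m_{oa}x_{ob}\mid\mathcal T)=q_o(\lambda)1\{a=b\}.$$

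*(b) For $0\le\mu<\lambda$, $E\sum_{k,k'}c_kc_{k'}\mu^{\mathrm{dist}(k,k')}\to0$ as $\ell\to\infty$. In particular $E\sum_kc_k^2\to0$.*

*(c) $Q^U(\lambda)$ and $Q^V(\lambda)$ are positive if $\kappa\lambda^4>1$, and zero otherwise.*

*(d) $Q^U(\lambda)$, $Q^V(\lambda)$ and $Eq^V(\lambda)^2$ are left-continuous in $\alpha$.*

For the next lemma, suppose the kernel is $K\prod_{a\le r}G_{t_a}$, with $K$ admissible and possibly constant. Each vertex then carries a standard normal vector $w_o$ in addition to its $K$-label. Let $\mathcal G$ be generated by the $K$-labels, depths and abundances, and let $\mathcal F=\mathcal G\vee\sigma(W)$.

Let $m_{oa}$ and $q_{oa}$ refer to the coordinate $w_{oa}$. For distinct vertices $o,o'$ and a function $F(w_o,w_{o'})$, let $F_\ell$ be the mean of $F$ under
$$\bigotimes_a \mathcal N(m_{oa},1-q_{oa})\otimes \mathcal N(m_{o'a},1-q_{o'a}).$$
On two independent trees, $F_\ell$ is a reverse martingale of conditional expectations of $F$. Call its limit $F_\infty$.

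**Lemma 7.** *(a) If $F$ is a trigonometric polynomial and $\ell$ is fixed, then $E(F-F_\ell\mid\mathcal F)\to0$ in $L^2$.*

*(b) If $EF^2<\infty$, then $\limsup_pE[\{E(F\mid\mathcal F)\}^2]\le EF_\infty^2$.*

**Lemma 8.** *Let $M=(m_{oa})_{a:\lambda_a=\lambda}$ be computed on the graph of non-reserved samples. Let $\bar M$ be obtained by zeroing the rows whose norm exceeds a level that increases slowly to infinity with $\ell$. With suitable tuning there are random orthogonal matrices $O$ such that*
$$p^{-1}\|\hat M-\bar MO\|_F^2\to0\quad\text{in probability, as }p\to\infty\text{ and then }\ell\to\infty .$$
*After the correction in Step 4, the same holds with $\bar M$ restricted to the columns of the coordinate functions.*

**Proof of Theorem 1.** Put
$$F(u,v)=\sum_ad_a\Big\{u_av_a-\frac{\rho_a}2(v_a^2-1)\Big\},\qquad Z^\circ_{ij}=\log\theta_j-E\log\theta+F(u_i,v_j).$$
The matrix $Z^*$ is $Z^\circ$ with its rows centered. Since $E(Z_{ij}^\circ\mid u_i)=0$, we have $E(Z^*_{ij}-Z^\circ_{ij})^2=O(1/p)$. By symmetry, the Bayes risk is
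$$E(Z^\circ_{11})^2-E[\{E(Z^\circ_{11}\mid W)\}^2]+o(1).$$

*Lower bound.* Given $W$ and all the other variables, the law of $\theta_1$ has density, with respect to its prior, proportional to
$$\vartheta^{D_1}\prod_i(1+\vartheta a_i)^{-N_i},\qquad a_i=\frac{K(u_i,v_1)}{\sum_{k\ne1}\theta_kK(u_i,v_k)}=\frac{X^*_{i1}}{\theta_1(1-X^*_{i1})}.$$
Here $D_1$ is the first column total. By (8) below, this expression is $\vartheta^{D_1}e^{-\nu\vartheta}(1+o_P(1))$, uniformly for bounded $\vartheta$.

Both this conditional law and the Poisson posterior give $(C,\infty)$ a mass whose expectation tends to $P(\theta>C)$. Their total variation distance therefore tends to zero in probability. Thus, for bounded $b$ and $\zeta_b(k)=E\{b(\theta)\mid D_0=k\}$,
$$E\{b(\theta_1)\mid W\}-\zeta_b(D_1)\to0\quad\text{in }L^2 .$$

On the tree the root label is independent of the root degree. So Lemma 5 gives $E\{\zeta_b(D_1)F(u_1,v_1)\}\to0$. With Lemma 7(b) we obtain
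$$\limsup_p E\big[\{E(b(\theta_1)+F\mid W)\}^2\big]\le E\zeta_b(D_0)^2+EF_\infty^2 .$$
Conditional expectation is an $L^2$ contraction, so this extends to $b(\theta)=\log\theta-E\log\theta$.

Given the trees, the limits $m_{oa}$ and $m_{o'a}$ are independent centered normal variables with variances $q^U(\rho_a)$ and $q^V(\rho_a)$. Also
$$F_\infty=\sum_ad_a\Big[m_{oa}m_{o'a}-\frac{\rho_a}2\{m_{o'a}^2-q^V(\rho_a)\}\Big].$$
Hence
$$EF^2=\sum_ad_a^2\Big(1+\frac{\rho_a^2}2\Big),\qquad EF_\infty^2=\sum_ad_a^2\Big\{Q^U(\rho_a)Q^V(\rho_a)+\frac{\rho_a^2}2Eq^V(\rho_a)^2\Big\}.\tag{6}$$
The lower limit of the Bayes risk is therefore at least $\mathcal R$.

*Upper bound.* Formula (5) is invariant under rotations among factors with equal $\rho_a$. Choose a non-reserved sample $i$ and a taxon $j$ uniformly, and let $p\to\infty$ and then $\ell\to\infty$.

By Lemmas 5, 6 and 8, the pair $(Z^\circ_{ij},\tilde Z_{ij})$ converges in law to $(Z^\circ,\zeta(D_0)+F_\infty)$, on trees with parameter $\alpha'$. The second coordinate is a conditional expectation of the first. By (6), their mean squared difference is $\mathcal R$ evaluated at $\alpha'$.

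The variable $Z^\circ_{ij}$ has a fixed square-integrable law. After clipping $\tilde Z$ at a fixed level, the mean squared errors therefore converge. Their limit approaches $\mathcal R(\alpha')$ as the level grows. The reserved rows contribute $O(\epsilon)$, and centering the rows cannot increase the loss against $Z^*$.

It remains to check that $\limsup_{\epsilon\to0}\mathcal R(\alpha')\le\mathcal R(\alpha)$. For the factor terms this is Lemma 6(d). For the abundance term, use a bounded, nearly optimal predictor of $\log\theta$, and note that thinning changes $D_0$ with probability $O(\epsilon)$. ∎

**Proof of Corollary 2.** The first assertion is Lemma 6(c). Below or at the threshold, Lemma 7(b) with $F=u_av_a$ shows that the posterior mean of $u_{ia}v_{ja}$ tends to zero. Above it, Lemmas 6(a) and 8 give an estimator with positive correlation. If no factor is above the threshold, then $F_\infty=0$, and functions of the column totals approach $\mathcal R$. ∎

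**Proof of Theorem 3.** Write $v_{\cdot a}=(v_{ja})_j$. The projection on $\mathcal V$ is $p^{-1}\sum_av_{\cdot a}v_{\cdot a}^T$, up to an error with expected Frobenius norm $o(1)$. An estimator with projection $\check P$ thus has risk
$$r-p^{-1}\sum_aE\|\check Pv_{\cdot a}\|^2+o(1).$$

Fix $a$ and let $\sigma(x)=\sin(\gamma x)/\gamma$. Let $\boldsymbol\sigma$ have entries $\sigma(v_{ja})$, and let $\boldsymbol\sigma_\ell$ have entries $\int\sigma\,d\mathcal N(m_{ja},1-q_{ja})$. Lemma 7(a), applied to pairs of taxa, gives
$$E\big\|E(\boldsymbol\sigma\boldsymbol\sigma^T-\boldsymbol\sigma_\ell\boldsymbol\sigma_\ell^T\mid W)\big\|_F=o(p).$$
Since $\|\check P\|_F=\sqrt r$, it follows that $E\|\check P\boldsymbol\sigma\|^2\le E\|\boldsymbol\sigma_\ell\|^2+o(p)$. Let $p\to\infty$, then $\ell\to\infty$, then $\gamma\to0$. This yields
$$\limsup_p p^{-1}E\|\check Pv_{\cdot a}\|^2\le Q^V(\rho_a).$$

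For the upper bound, take an $r$-dimensional space that contains the taxon parts of the estimated factors. Consider a factor above the threshold. By Lemmas 5, 6(a) and 8, the space contains a vector $m$ for which $\|m\|^2/p$ and $\langle m,v_{\cdot a}\rangle/p$ both tend to $Q^V(\rho_a)$, evaluated at $\alpha'$. Now use
$$\|\check Pv_{\cdot a}\|^2\ge\langle m,v_{\cdot a}\rangle^2/\|m\|^2$$
and Lemma 6(d). The proof for $\mathcal U$ is the same, with zeros for the reserved samples. ∎

**Proof of Theorem 4.** If $\kappa\lambda^4\le1$, take $\hat\Pi=0$. Otherwise take $\hat\Pi_{ij}=(\hat M\hat M^T)_{ij}$, with zero reserved rows. By Lemmas 5, 6(a) and 8, the loss converges in probability to
$$r_\lambda\{1-(1-\epsilon)Q^U(\lambda)Q^V(\lambda)\},$$
evaluated at $\alpha'$. The loss is uniformly integrable, because $\|\hat M\|_F^2\le r_\lambda(n+p)$ and $\|\Pi\|_F^2/(np)$ converges in $L^1$. Lemma 6(d) completes the upper bound. The Gaussian lower bound is Lemma 7(b) with $F=\sum_au_av_a$. ∎

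### A.2 Proofs of the lemmas

Throughout, $P_{ij}=N_i\theta_jK(u_i,v_j)/p$.

#### Proof of Lemma 5

Given $u_i$, the variable $S_i$ is an average of i.i.d. terms with mean one. Therefore
$$E(S_i-1)^2=O(1/p),\qquad \sum_j|N_iX^*_{ij}-P_{ij}|=N_i|S_i-1|.\tag{7}$$
By symmetry, $E\sum_i|N_iX^*_{ij}-P_{ij}|\to0$ for each $j$. The law of large numbers and the bound $E\sum_iP_{ij}^2=O(1/p)$ then give, in probability,
$$pX^*_{ij}\to\theta_jK(u_i,v_j),\qquad\sum_iN_iX^*_{ij}\to\nu\theta_j,\qquad\max_iN_iX^*_{ij}\to0.\tag{8}$$

Order the children of each vertex at random. Fix two finite trees with their attached variables. Let $I$ be their set of non-boundary taxa, and let $k_j$ be the number of children of $j$. Consider the density of this pair of balls with respect to the product law of the attached variables. It is $1+o(1)$ times the conditional expectation of
$$\prod_{j\text{ child of }i}pX^*_{ij}\ \prod_{i\text{ child of }j}nN_iX^*_{ij}\ \prod_{j\in I}\frac1{k_j!}\ \prod_{i\text{ outside}}\Big(1-\sum_{j\in I}X^*_{ij}\Big)^{N_i}.$$
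By (8), this product converges in probability to the corresponding density for two independent trees. That density has total mass one, so the lemmas of Fatou and Scheffé give convergence in total variation. The assertion about averages follows by computing two moments. ∎

#### Proof of Lemma 6

(a) We have $E(x_{ka}x_{k'b}\mid\mathcal T)=\lambda_a^{\mathrm{dist}(k,k')}1\{a=b\}$, exactly as for independent Gaussian chains. For those chains $m^{(\ell)}$ is a reverse martingale. This gives the stated identities, as well as
$$E\{(m^{(\ell)}-m^{(\ell')})^2\mid\mathcal T\}=q^{(\ell)}-q^{(\ell')}\qquad(\ell<\ell').$$
Convergence in $L^2$ follows.

(b) Expand the Gaussian chain in its independent innovations, and fix $s$. The innovation at $j\in\partial_{\ell-s}o$ does not enter $m^{(\ell-s-1)}$. It enters $m^{(\ell)}$ with coefficient $(1-\lambda^2)^{1/2}\lambda^{2s}\sum_{k\text{ below }j}c_k$. Hence
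$$(1-\lambda^2)\lambda^{4s}\sum_{\mathrm{dist}(k,k')\le4s}c_kc_{k'}\le q^{(\ell-s-1)}-q^{(\ell)},$$
and the right side tends to zero in mean. The other pairs contribute at most $(\mu/\lambda)^{4s}$, since $c_k\ge0$ and $\sum c_kc_{k'}\lambda^{\mathrm{dist}(k,k')}\le1$. Let $s\to\infty$.

(c) Let $h^U$ and $h^V$ be the limits of (3) at a non-root sample and a non-root taxon. Then
$$Eh^U=\kappa_1Eg(h^V),\qquad Eh^V=\kappa_2Eg(h^U).$$
Both are finite, because $g$ is bounded. Since $g(h)<\lambda^2h$ for $h>0$, a nonzero solution satisfies $Eh^U<\kappa\lambda^4Eh^U$. Both therefore vanish if $\kappa\lambda^4\le1$.

Now suppose $\kappa\lambda^4>1$. Put $t_0=1/(\lambda\sqrt\kappa)$. For a normalized singular pair $(\phi,\psi)$ with value $\lambda$, define
$$z^{(s)}_o=\sum_{k\in\partial_so}t_0^{\mathrm{dist}(o,k)}\theta_k\psi(v_k).\tag{9}$$
The boundary abundances are i.i.d. with mean $\tau$ and finite variance. They are independent of the shape and labels of the ball. Replacing them by $\tau$ changes (9) by $O(\kappa^st_0^{4s})=O\{(\kappa\lambda^4)^{-s}\}$ in mean square.

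After this replacement, (9) is a martingale for $s\geq 1$, because $t_0^2\kappa\lambda^2=1$. Its increments are sums of conditionally independent centered terms, one for each boundary vertex. They have second moments of the same order $(\kappa\lambda^4)^{-s}$.

So $z_o^{(s)}$ converges in $L^2$ to a limit $z_o$. The conditional mean of $z_o$ given the root label is a positive multiple of $\phi(u_o)$ or $\psi(v_o)$. The same holds for the subtree of a non-root vertex.

For the Gaussian chain, $z_o$ is determined by $\mathcal T$ and arbitrarily remote generations, and it is correlated with the root. Hence $Q^U$ and $Q^V$ are positive.

(d) Only the case $\kappa\lambda^4>1$ needs proof. Obtain $\mathcal T_\epsilon$ by deleting each non-root sample, with its descendants, with probability $\epsilon$. Couple these trees monotonically. Then $q(\mathcal T_\epsilon)\le q(\mathcal T)$.

Fix $\epsilon_0>0$ with $(1-\epsilon_0)\kappa\lambda^4>1$. Let $\mathcal T'$ be the tree that is intact on $B_\ell(o)$ and thinned at rate $\epsilon_0$ below it. By (c), each $k\in\partial_\ell o$ has an estimator $\tilde x_k$, based on remote generations of its thinned subtree, with $E(\tilde x_k\mid x_k)=x_k$ and finite error variance $\sigma_0^2$.

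These errors are conditionally independent. So $\sum_kc_k\tilde x_k$ estimates the root with mean squared error $1-Eq^{(\ell)}+\sigma_0^2E\sum c_k^2$. Since $P(\mathcal T_\epsilon\supseteq\mathcal T')\to1$ as $\epsilon\to0$,
$$\liminf_{\epsilon\to0}Eq(\mathcal T_\epsilon)\ge Eq(\mathcal T')\ge Eq^{(\ell)}-\sigma_0^2E\sum_kc_k^2 .$$
By (b), the right side tends to $Eq(\mathcal T)$. Thus $q(\mathcal T_\epsilon)\to q(\mathcal T)$ in $L^1$. ∎

#### Proof of Lemma 7

By Bayes' formula, the density of $w$ given $\mathcal F$ is proportional to
$$\exp\Big\{-\frac12\sum_aw_{\cdot a}^TH_{t_a}w_{\cdot a}-\Phi(w)\Big\},\qquad\Phi=\sum_iN_i\log S_i .\tag{10}$$
This density is at most a multiple of the standard normal density. The first two derivatives of $\Phi$ grow polynomially. We may therefore integrate by parts. We first control $\Phi$.

**Lemma 9.** *For the kernel $KG_t$, we have $E\|\nabla\Phi\|_1=O(\sqrt p)$. Moreover $\nabla^2\Phi\preceq\Lambda_0+R_0$, where $\Lambda_0\succeq0$ is diagonal, $E\operatorname{tr}\Lambda_0=O(\sqrt p)$, and $\|R_0\|_F^2$ converges in $L^1$ to a constant.*

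*Proof.* Write $G_{ij}=G_t(w_i,w_j)$. Then
$$\nabla\Phi=\sum_{i,j}\frac{P_{ij}}{S_i}\nabla G_{ij},\qquad\nabla^2\Phi\preceq\sum_{i,j}\frac{P_{ij}}{S_i}\nabla^2G_{ij}.$$
The derivatives of $G_{ij}$ of order at most two are bounded by $CG_{ij}\omega_{ij}$, where $\omega_{ij}=1+w_i^2+(w_i-tw_j)^2$. This bound is square integrable, because the quadratic form $(1+t^2)(x^2+y^2)-4txy$ is positive definite.

Removing the denominators $S_i$ changes either sum, in entrywise $\ell_1$ norm, by at most
$$C\sum_iN_i|S_i-1|\sum_jX^*_{ij}\omega_{ij}.\tag{11}$$
For fixed $i$, $G_{ij}$ is a decreasing function of $\omega_{ij}$. Chebyshev's association inequality gives $\sum_jX^*_{ij}\omega_{ij}\le\sum_jX^0_{ij}\omega_{ij}$, where $X^0$ is the composition matrix for $K$ alone. As $X^0$ is independent of $w$, the last sum is bounded in $L^2$. By (7) and the Cauchy–Schwarz inequality, (11) has mean $O(\sqrt p)$.

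Now take the sums without denominators, and consider a coordinate of the gradient or a diagonal entry of the Hessian. Given the variables of its vertex, it is a sum of i.i.d. terms. They are centered, because $\int G_t(x,y)\,d\mathcal N(0,1)(y)=1$ for every $x$. So each such entry is $O(p^{-1/2})$ in $L^2$.

Let $R_0$ be the off-diagonal part, with entries $P_{ij}\,\partial_x\partial_yG_t(w_i,w_j)$. Then $\|R_0\|_F^2$ is $2n/p$ times a two-sample average of an integrable function, so it converges in $L^1$.

Every symmetric matrix is dominated by the diagonal matrix of its absolute row sums. All the remaining terms can therefore be placed in $\Lambda_0$. ∎

The gradient bound holds for several Gaussian coordinates too, by absorbing all but one of them in $K$.

Let $\mathcal E$ be the event that $B_\ell(o)$ and $B_\ell(o')$ are disjoint trees with at most $\Delta$ vertices in all. Let $I$ be the set of their non-boundary vertices. On $\mathcal E$, condition on $\mathcal F$ and on $w$ outside $I$, and write $E'$ for the conditional expectation.

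The rows of $H_{t_a}$ indexed by $I$ are those of the precision matrix on the two trees. By (10), the density of $w_I$ is thus proportional to $e^{-\Phi}$ times the $\mathcal N(\mu,\Sigma)$ density of the Gaussian chains given their boundary values. Here $\|\Sigma\|\le\Delta$.

Let $\chi(\xi)=E'e^{\mathrm i\xi^T(w_I-\mu)}$. Integration by parts gives
$$\nabla\chi(\xi)=-\Sigma\xi\,\chi(\xi)-\mathrm i\,\Sigma\,E'\big\{\nabla_I\Phi\ e^{\mathrm i\xi^T(w_I-\mu)}\big\}.$$
Integrating along the segment from $0$ to $\xi$, we obtain
$$|\chi(\xi)-e^{-\xi^T\Sigma\xi/2}|\le\Delta\|\xi\|\,E'\|\nabla_I\Phi\|_1 .$$

A vertex is a non-boundary vertex of at most $C(\Delta,\ell)$ balls that are trees of size at most $\Delta$. Exchangeability and Lemma 9 therefore give $E(\|\nabla_I\Phi\|_11_{\mathcal E})=O(p^{-1/2})$. By Lemma 5, $P(\mathcal E)\to1$ as $p\to\infty$ and then $\Delta\to\infty$. This proves (a).

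For a trigonometric polynomial, (b) follows from (a), Jensen's inequality and Lemma 5, on letting $\ell\to\infty$. Such polynomials, with arbitrary real frequencies, are dense in Gaussian $L^2$. The maps $F\mapsto E(F\mid\mathcal F)$ and $F\mapsto F_\infty$ are contractions, so (b) holds in general. ∎

#### Proof of Lemma 8

The next two lemmas concern the non-reserved samples only. In them we write $\alpha,\kappa$ for $\alpha',\kappa'$.

**Lemma 10.** *Let $K$ be admissible, $0<t<1$ and $\kappa t^4\le1$. If $C_0$ is large enough, the value of (4) is $o_P(p)$.*

*Proof.* Keep the labels, depths and abundances, which generate $\mathcal G$. Add an auxiliary Gaussian factor $w$, and draw counts $W'$ from the kernel $KG_t$. Primes refer to this model.

For a density proportional to $e^{-V}$ as in (10), integration by parts gives $E\nabla^2V=E(\nabla V\nabla V^T)\succeq0$. By Lemma 9,
$$H_t(W')+E(\Lambda_0\mid\mathcal F')+E(R_0\mid\mathcal F')\succeq0 .$$
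The second term has trace $O_P(\sqrt p)$. By Jensen's inequality, the third has Frobenius norm at most a constant $C_0$ with probability tending to one. This proves the claim for $W'$.

To transfer it to $W$, couple the reads one at a time, as in [14]. Given $\mathcal G$ and the earlier reads, the next read of sample $i$ has law $X_i^*$ in the original model. In the auxiliary model it has law $E(X_i'\mid\mathcal G,\text{earlier auxiliary reads})$. Couple these two laws maximally.

The order of the reads carries no information about $w$ beyond $W'$. By Jensen's inequality and (7), the expected number of mismatches is at most
$$\sum_{i,j}E\big[N_i|E(X'_{ij}\mid\mathcal F')-X^*_{ij}|\big]\le O(\sqrt p)+\sum_{i,j}E\big[P_{ij}\,|E(G_{ij}\mid\mathcal F')-1|\big].$$
Since $\kappa t^4\le1$, Lemma 6(c) gives $F_\infty=1$ for $F=G_t$. Lemma 7(b) then shows that $E(G_{ij}\mid\mathcal F')\to1$ in $L^2$. By the Cauchy–Schwarz inequality, the last display is $o(p)$.

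Each mismatch changes $H_t$ by a matrix of bounded entrywise $\ell_1$ norm. These changes can be absorbed in $\Lambda$. ∎

Write $\xi_a=(\theta_j\psi_a(v_j))_j$. The vectors $\xi_a/\sqrt{\tau p}$ are asymptotically orthonormal.

**Lemma 11.** *The constants in Step 1 can be chosen so that the following holds with probability tending to one. All $r_\lambda$ singular values of $\Omega=(\xi_a^Ty_l/p)_{a:\lambda_a=\lambda,\ l\le J}$ lie between two positive constants.*

*Proof.* For a unit vector $\beta\in\mathbb R^{r_\lambda}$, take $\psi=\sum\beta_a\psi_a$ and let $z$ be the limit of (9).

Consider the tree rooted at an edge $\{i,j\}$, where $i$ is a sample. The labels of its endpoints have joint density $K$, and each endpoint carries an independent non-root subtree. Write $E_e$ for the expectation on this tree, and $E_U,E_V$ for those on the vertex-rooted trees. Size-biasing gives, for any integrable function $b$ of an edge-rooted tree,
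$$\alpha E_U\sum_{e\ni o}b(e)=E_V\sum_{e\ni o}b(e)=\nu E_eb.\tag{12}$$

Let $z_{i\to j}$ and $z_{j\to i}$ be the limits of (9) in the subtrees of $i$ and of $j$. Then
$$z_i=t_0\sum_{k\sim i}z_{k\to i}=z_{i\to j}+t_0z_{j\to i},$$
and likewise for $j$. Hence $z_j-t_0z_i=(1-t_0^2)z_{j\to i}$, and symmetrically.

The tree analogue of $z^TH_tz/p$ is
$$\mathcal Q(t)=\alpha E_Uz_o^2+E_Vz_o^2+\nu E_e\frac{t^2(z_i^2+z_j^2)-2tz_iz_j}{1-t^2}.$$
It depends only on second moments, so it is the same for every $\beta$. By (12), its first two terms sum to $\nu t_0E_e(z_iz_{j\to i}+z_jz_{i\to j})$. At $t=t_0$ the third term is the negative of this. Therefore $\mathcal Q(t_0)=0$. Differentiation gives
$$\mathcal Q'(t_0)=-2\nu E_e\frac{(z_i-t_0z_j)(z_j-t_0z_i)}{(1-t_0^2)^2}=-2\nu E_e(z_{i\to j}z_{j\to i})<0.$$
The last inequality holds because the two variables are independent given the endpoint labels, with conditional means that are positive multiples of $\phi(u_i)$ and $\psi(v_j)$.

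Since $\kappa\lambda^4>1$, we have $t_0<\kappa^{-1/4}<1$. Fix $t\in(t_0,\kappa^{-1/4})$ with $\mathcal Q(t)=-5c<0$. By $L^2$ convergence and dominated convergence, we may fix $s$ and then $\Delta$ so that the tree energy of $L\xi$ is below $-4c$, where $\xi=\sum\beta_a\xi_a$. The matrix $L$ now has bounded row and column sums. So $R_1=L^TRL$ satisfies $\|R_1\|_F\le C_1$ for a constant $C_1$.

For the analysis only, clip each $\xi_a$ at a large level, and call the resulting combination $\xi'$. Then $z'=L\xi'$ has bounded entries and vanishes at vertices of degree above $\Delta$. By Lemma 5, with probability tending to one, $z'^TH_tz'\le-3cp$ for all unit $\beta$.

Feasibility in (4) and Lemma 10 now give
$$\xi'^TR_1\xi'\ge3cp-\|z'\|_\infty^2\operatorname{tr}\Lambda=3cp-o_P(p).$$
The constant $C_1$ does not depend on the clipping level. Taking that level large, we obtain $\xi^TR_1\xi\ge2cp$ for all unit $\beta$.

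Eigenvalues of $R_1$ beyond the $J$th are at most $C_1/\sqrt J$, and $\|\xi\|^2\le2\tau p$ with probability tending to one. For large $J$, the leading unit eigenvectors $\mathbf e_l$ thus satisfy
$$\sum_{l\le J}(\mathbf e_l^T\xi)^2\ge cp/C_1 .$$

Clipping $\sqrt p\,\mathbf e_l$ at level $b$ affects at most $p/b^2$ coordinates. The squared entries of the $\xi_a$ are i.i.d. and integrable. By the Cauchy–Schwarz inequality, the resulting change in $\Omega$ is arbitrarily small for large $b$. This gives the lower bound on the singular values. The upper bound follows from $\|y_l\|\le\sqrt p$. ∎

We now prove Lemma 8. Call an array *negligible* if its value at a uniformly chosen vertex tends to zero in probability.

For fixed $\ell$, Lemma 5 shows that discarding an arbitrarily small fraction of the rows leaves $(c_{ok})$ with bounded entries, and with boundedly many nonzero entries in each row and column. Multiplication by $(c_{ok})$ therefore preserves negligibility.

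Condition on the taxon variables and on everything concerning the non-reserved samples. Call this $\sigma$-field $\mathcal H$. Fix a seed $y=y_l$, which is $\mathcal H$-measurable and has bounded entries.

*Reduction to Poisson tables.* Let
$$\Gamma=\sum_{a\ge0}\lambda_a^2\frac{\xi_a\xi_a^T}{\tau p},\qquad\text{that is,}\qquad\Gamma_{jk}=\frac{\theta_j\theta_k}{\tau p}E_u\{K(u,v_j)K(u,v_k)\}.$$
Given $\mathcal H$, the reserved pairs are i.i.d. Their law is at $\ell_1$ distance $E_u|S(u)^2-1|$ from $\tau\Gamma/p$, where $S(u)$ is $S_i$ with $u_i=u$. This distance is $o_P(1)$ by (7).

Call $j$ *bad* if $\sum_k\Gamma_{jk}(1+\theta_k^2)>C_2\theta_j$, where $C_2=(2+E\theta^3)/\tau$. By the law of large numbers, a given taxon is bad with probability $o(1)$. Let $\tilde\Gamma$ be $\Gamma$ with the bad rows and columns set to zero.

The variables $p\Gamma_{11}$ and $(p\Gamma_{12})^2$ have fixed integrable laws. So $\Gamma-\tilde\Gamma$ has entrywise $\ell_1$ norm $o_P(p)$ and Frobenius norm $o_P(1)$.

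Each batch has $\eta p+o_P(p)$ pairs. We can thus couple the tables $\tau\eta C_b$, with $o_P(p)$ discrepancies, to conditionally independent tables $\tau\eta\tilde C_b$ with independent $\mathrm{Pois}(\tau\eta\tilde\Gamma_{jk})$ entries.

The column sums of these Poisson tables are uniformly integrable. Hence any $o_P(p)$ columns have nonzero entries in only $o_P(p)$ rows. By induction over the factors in each product, $\hat y$ and $\tilde y=\sum_bf_b\tilde C_1\cdots\tilde C_by$ differ in only $o_P(p)$ coordinates.

*Variance.* Let $\Theta=\operatorname{diag}(\theta_j)$, and take moments given $\mathcal H$. Suppose $y'$ is independent of $\tilde C_b$, with $|Ey_k'|\le C(1+\theta_k)$ and $\operatorname{Cov}(y')\preceq C\Theta$. Then $|E(\tilde C_by')_j|\le C'\theta_j$, and
$$\operatorname{Cov}(\tilde C_by')=\frac1{\tau\eta}\operatorname{diag}\Big(\sum_k\tilde\Gamma_{jk}Ey_k'^2\Big)+\tilde\Gamma\operatorname{Cov}(y')\tilde\Gamma\preceq C'\Theta .$$
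For the last step, note that $\tilde\Gamma\Theta\tilde\Gamma$ is symmetric and entrywise nonnegative, with $j$th row sum at most $C_2^2\theta_j$.

By induction, $\operatorname{Cov}(\tilde y)\preceq C\Theta$, with $C$ independent of $\ell$. Therefore
$$\operatorname{Var}\Big(\sum_kc_{ok}\tilde y_k\Bigm|\mathcal H\Big)\le C\sum_kc_{ok}^2\theta_k .$$
By Lemmas 5 and 6(b), this is negligible as $p\to\infty$ and then $\ell\to\infty$.

*Mean.* We have $E(\tilde y\mid\mathcal H)=f(\tilde\Gamma)y$. The terms $a>a_0$ of $\Gamma$ have expected nuclear norm $\sum_{a>a_0}\lambda_a^2$. Since $f(0)=0$, it follows that
$$f(\tilde\Gamma)y=\sum_{a\le a_0}f(\lambda_a^2)\,\frac{\xi_a^Ty}{p}\,\frac{\xi_a}\tau+\varrho,$$
where $\|\varrho\|^2/p\to0$ in probability as $p\to\infty$ and then $a_0\to\infty$. Also $|\xi_a^Ty/p|\le\|y\|_\infty+o_P(1)$.

Multiply this expansion by $(c_{ok})$. For each $\ell$ the remainder is negligible. There are three kinds of other terms.

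- If $\lambda_a>\lambda$, then $f(\lambda_a^2)=0$.
- If $\lambda_a<\lambda$, let $\mu$ be the largest singular value below $\lambda$. On the tree,
$$E\Big(\sum_kc_{ok}\xi_{ak}\Big)^2\le E\theta^3\cdot E\sum_{k,k'}c_{ok}c_{ok'}\mu^{\mathrm{dist}(k,k')}.$$
Since $\sum_a|f(\lambda_a^2)|<\infty$, Lemma 6(b) makes the sum of these terms negligible as $\ell\to\infty$, uniformly in $a_0$.
- If $\lambda_a=\lambda$, then $f(\lambda_a^2)=1$. On the tree, $\sum_kc_{ok}\xi_{ak}/\tau-m_{oa}$ has second moment at most $CE\sum_kc_{ok}^2$, which tends to zero.

We conclude that $Y-M\Omega$ is negligible as $p\to\infty$ and then $\ell\to\infty$.

*Singular vectors.* Let $Y^b$ be $Y$ clipped at level $b$. Define $\bar M$ with level $b/C$, where $C$ bounds $\|\Omega\|$. For fixed $b$, the quantity $p^{-1}\|Y^b-\bar M\Omega\|_F^2$ is in the limit at most
$$C'b^2P(\|M_o^{(\infty)}\|\ge b/C).$$
This tends to zero as $b\to\infty$, by Lemma 6(a). So if $b$ increases slowly enough with $\ell$, then $p^{-1}\|Y^b-\bar M\Omega\|_F^2\to0$ in probability.

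By Lemmas 5 and 6, $\bar M^T\bar M/\sum_oq_o\to I$, and $\sum_oq_o/p$ has a positive limit. By Lemma 11, $\bar M\Omega$ has rank $r_\lambda$ and its nonzero singular values are of order $\sqrt p$.

Wedin's theorem [20] bounds the $\sin\Theta$ distance between leading singular subspaces by a constant times the norm of the perturbation divided by the singular value gap. Applied to $Y^b$ and $\bar M\Omega$, it proves the first assertion of the lemma.

*The correction in Step 4.* We use induction over the distinct $\rho_a$. Let $\mathsf E_{ol}$ be the mean of $e_l$ under $\bigotimes_b\mathcal N(m_{ob},1-q_{ob})$. On the tree, this is the conditional expectation of $e_l$ at the root given the boundary labels. Its squares are therefore uniformly integrable in $\ell$.

By Lemma 6(a), $E(m_{oa}\mathsf E_{ol}\mid\mathcal T)$ equals $q_o$ if $a$ is the index of $e_l$, and zero for the other $a$ with $\lambda_a=\lambda$.

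A rotation among factors with equal $\rho_b$ acts orthogonally on the span of the $e_l$. It also commutes with the Gaussian averaging, because those factors have equal $q_{ob}$. By the induction hypothesis, $\hat E-\mathsf EO'$ is thus negligible for some orthogonal $O'$.

List the coordinate functions first. If the clipping level of $\hat E$ grows slowly enough, then
$$\frac{\hat M^T\hat E}{\sum_oq_o}-O^T\begin{pmatrix}0\\ I_{r'}\end{pmatrix}O'\to0\quad\text{in probability.}$$
Hence the last $r'$ rows of $OO_0$ tend to zero. So $\hat MO_0$ approximates the columns of $\bar M$ that belong to the coordinate functions, up to an orthogonal matrix. ∎
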